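# Lower Bounds and Optimal Algorithms for the Entire Personalization Path in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity theory of personalized federated learning treats the personalization weight $\lambda$ as given, although in practice it must be tuned. We determine the communication complexity of solving the mixing objective of Hanzely and Richtárik for all $\lambda\le\Lambda$ at once. For $n$ clients with $L$-smooth, $\mu$-strongly convex losses, initial excess loss $\Delta$ and target accuracy $\varepsilon$, the optimal total number of uploaded vectors is
$$\Theta\big(\min\{\Gamma,\sqrt{n\Gamma}\}\big),\qquad \Gamma=\frac{\min\{L,\Lambda\}}{\mu}\cdot\frac{\Delta}{\varepsilon},$$
with no logarithmic gap. A new multilevel method attains this bound, improves polynomially on grid search, and uses only as many rounds as a single $\lambda$ requires. When $n\ge\Gamma$, the entire path costs the same as one model, up to a constant factor. The lower bound holds for every $n\geq2$ under a span assumption. Once $n$ exceeds the effective condition number, we also obtain tight bit bounds in high dimension for arbitrary interactive protocols.

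## 1 Introduction

In federated learning (FL), $n$ clients hold losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and exchange messages with a server. The classical goal is one shared model:
$$\min_{z\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(z).\tag{1}$$
A shared model can serve atypical clients poorly. Hanzely and Richtárik [9] therefore give each client its own model and penalize disagreement:
$$\min_{x_1,\dots,x_n\in\mathbb R^d}\ F_\lambda(x):=\frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2,\qquad \bar x=\frac1n\sum_{i=1}^n x_i.\tag{2}$$
As $\lambda$ grows from $0$ to $\infty$, the solution $x^\star(\lambda)$ moves from purely local training to (1). We call this curve the *personalization path*.

Hanzely, Hanzely, Horváth and Richtárik [8] proved that one point of the path costs $\Theta(\sqrt{\min\{L,\lambda\}/\mu}\,\log(1/\varepsilon))$ communication rounds. Later work treats networks [17] and more general objectives [10], again with the weight fixed. However, the statistically best weight depends on how much the clients differ [20], which is not known before training. Choosing it by validation requires models along the path.

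The standard solution is a grid. About $\varepsilon^{-1/2}$ grid points are needed to cover a regularization path [6, 14, 15], and each is treated as a new problem with a warm start. These results count grid points. They do not say how much work different points can share. We answer that question for (2).

## 2 Contributions

Throughout, each $f_i$ is $L$-smooth and $\mu$-strongly convex, and
$$\frac1n\sum_{i=1}^n\big(f_i(0)-\min f_i\big)\le\Delta.\tag{3}$$
For nonnegative losses, the average loss of the initial model is a valid $\Delta$. No further similarity between clients is assumed. Given $\Lambda\in[\mu,\infty]$, put
$$\chi=\frac{\min\{L,\Lambda\}}{\mu},\qquad \Gamma=\frac{\chi\Delta}{\varepsilon},\qquad \mathcal C=\min\{\Gamma,\sqrt{n\Gamma}\}.$$

An algorithm computes an **$\varepsilon$-path** if, after the last upload, each client can form $\hat x_i(\lambda)$ from its own data and the server's information so that
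$$\mathbb E\,F_\lambda(\hat x(\lambda))-\min F_\lambda\le\varepsilon\qquad\text{for every }\lambda\in(0,\Lambda].$$
For $\lambda=\infty$, the penalty is read as a consensus constraint. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

- We prove a *lower bound of $\Omega(\mathcal C)$ uploaded vectors* (Theorem 3.1). It allows unlimited local computation, free broadcasts, and messages that combine work on many values of $\lambda$.

- For $n\ge\chi$ we *remove the span assumption*: in high dimension, every protocol uploads $\Omega(d\,\mathcal C)$ bits (Theorem 3.2).

- We give a *method that is simultaneously optimal in uploads and rounds*, called `MLPath` (Theorem 4.3). It uses $O(\mathcal C)$ vectors and $O(\sqrt\chi\log(\Delta/\varepsilon))$ rounds. For $n\ge\chi+2$, it can be run with $O(d\,\mathcal C)$ uploaded bits.

- The method also applies to the *$\ell_2$-regularization path* of empirical risk minimization (Corollary 4.5).

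| Method | Uploaded vectors | Optimal up to logarithms |
|---|---|---|
| Grid + `APGD` [8] | $\tilde O(n\sqrt\Gamma)$ | if $n=O(1)$ |
| Grid + `Katyusha` [1] | $\tilde O(\sqrt{n\Gamma}+n\sqrt{\Delta/\varepsilon})$ | if $n=O(\chi)$ |
| Grid + `SGD` | $\tilde O(\Gamma\sqrt{\Delta/\varepsilon})$ | only at constant accuracy |
| `MLPath` | $O(\min\{\Gamma,\sqrt{n\Gamma}\})$ | always |

*Table 1. Cost of an $\varepsilon$-path. The first three rows combine a grid with known solvers.*

**Optimality.** There are three regimes.

1. If $n\ge\Gamma$, the path costs $\Theta(\Gamma)$ uploads, and so does a single $\lambda$. The cost of grid search grows as $\varepsilon^{-3/2}$, while the optimal cost grows as $\varepsilon^{-1}$.
2. If $\chi\le n\le\Gamma$, the path costs $\Theta(\sqrt{n\Gamma})$. This is a factor $\sqrt{n/\chi}$ below warm-started grid search.
3. If $n\le\chi$, the optimal cost is $\Theta(\sqrt{\Delta/\varepsilon}\cdot\sqrt{n\chi})$. Under the span assumption, grid points can share essentially nothing beyond a warm start.

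**Remark 2.1.** For $n<\chi$ we prove the lower bound only under the span assumption. Our method uses the exact local proximal oracle of [8]. Smoother losses, such as quadratics, may have cheaper paths.

## 3 Lower complexity bounds

In the model of [8], one round merges everything the clients know. Running many problems in parallel then costs no extra communication. We refine the model so that it also counts vectors.

For a subspace $\mathcal S$, let $\operatorname{cl}_i(\mathcal S)$ be the smallest subspace that contains $\mathcal S$ and is mapped into itself by $\nabla f_i$. It is also closed under every $\operatorname{prox}_{\beta f_i}$. Indeed, at the minimizer of the proximal objective over this subspace, the gradient lies in the subspace and is orthogonal to it.

**Assumption 3.1.** The server holds a subspace $\mathcal S$, initially $\{0\}$. An *upload* by client $i$ adds one vector of $\operatorname{cl}_i(\mathcal S)$ to its span. A *round* is any collection of uploads computed from the same $\mathcal S$. The outputs satisfy $\hat x_i(\lambda)\in\operatorname{cl}_i(\mathcal S)$ for the final $\mathcal S$. All choices may be adaptive and random.

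### 3.1 Lower complexity bounds on the communication

**Theorem 3.1.** *Let $n\ge2$, $\chi\ge8$ and $\varepsilon\le10^{-8}\Delta$. Suppose an algorithm meeting Assumption 3.1 computes an $\varepsilon$-path on every instance, in every dimension, with at most $T$ uploads and $R$ rounds. Then*
$$T=\Omega\big(\min\{\Gamma,\sqrt{n\Gamma}\}\big),\qquad R=\Omega\big(\sqrt\chi\,\log(\Delta/\varepsilon)\big).$$
*Even for the single weight $\lambda=\min\{L,\Lambda\}/2-\mu$, accuracy $\varepsilon$ requires $T=\Omega(\min\{n,\Gamma\})$.*

The bound on $R$ is that of [8] in the normalization (3). The new part is the bound on $T$.

In our construction, one coordinate acts as a clock. As $\lambda$ varies, it activates $N$ linear systems with different right-hand sides. Counting nonzero coordinates is not enough, because one vector can extend all $N$ chains. Instead, we show that the reachable space lies in a slightly larger space with an orthonormal basis of flat spectrum. Each basis vector then has small total correlation with all $N$ solutions.

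### 3.2 Lower complexity bounds without the span assumption

In a *protocol*, the server repeatedly selects a client, which replies with a word from a prefix-free binary code. The reply may be any function of the client's loss, the transcript and random coins. Broadcasts are free, and outputs are unrestricted.

**Theorem 3.2.** *Let $n\ge\chi\ge8$, $\varepsilon\le10^{-8}\Delta$ and $d\ge40\chi\log\Gamma$. Every protocol that computes an $\varepsilon$-path on all instances in $\mathbb R^d$ uploads $\Omega(d\,\mathcal C)$ bits in expectation on some instance.*

### 3.3 Lower complexity bounds on the local computation

A call to one client's proximal oracle returns a proximal point and a gradient, so two uploads simulate it. By Theorem 3.1, a span algorithm therefore needs $\Omega(\mathcal C)$ such calls in total, even if communication is free.

## 4 Optimal algorithms

### 4.1 Reduction to a path of shared models

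Normalize $\min f_i=0$. Following [4, 10], consider the Moreau envelopes
$$g_{i,\lambda}(z)=\min_x\Big\{f_i(x)+\frac\lambda2\|x-z\|^2\Big\},\qquad G_\lambda=\frac1n\sum_i g_{i,\lambda},$$
with $g_{i,\infty}=f_i$. Each $g_{i,\lambda}$ is $\ell_\lambda$-smooth and $\nu_\lambda$-strongly convex, where
$$\frac1{\ell_\lambda}=\frac1\lambda+\frac1L,\qquad \frac1{\nu_\lambda}=\frac1\lambda+\frac1\mu.$$
Its gradient costs one proximal call. We have $\min G_\lambda=\min F_\lambda$, and the choice $\hat x_i=\operatorname{prox}_{f_i/\lambda}(z)$ gives $F_\lambda(\hat x)\le G_\lambda(z)$. It therefore suffices to minimize every $G_\lambda$.

Split $(0,\Lambda]$ into *blocks*, one for each $\ell=2^{-k}\ell_\Lambda$, $k\ge0$. Parametrize a block by $1/\ell_\lambda=(1+\theta)/\ell$ with $\theta\in[0,1]$, and set
$$\nu=(2/\ell+1/\mu)^{-1},\qquad q=\ell/\nu,\qquad D=\Delta\min\{1,\ell/\mu\}.$$
Within the block, write $g_i(\theta,z)$ and $G(\theta,z)$ for the envelopes and their average. Define
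$$u_i(\theta,z)=\nabla_zg_i(\theta,z),\qquad E(\theta,z)=G(\theta,z)-\min G(\theta,\cdot).$$
For a tuple $u=(u_i)$, let $\|u\|_n^2=\frac1n\sum_i\|u_i\|^2$.

**Lemma 4.1.** *For all $\theta,\theta'\in[0,1]$ and all $z$, with $h=|\theta-\theta'|$:*

- **(P1)** *Each $g_i(\theta,\cdot)$ is nonnegative, $\ell$-smooth and $\nu$-strongly convex, and $G(\theta,0)\le D$.*
- **(P2)** $\|u(\theta',z)-u(\theta,z)\|_n^2\le2\ell h^2\,(E(\theta,z)+D)$.
- **(P3)** $E(\theta',z)\le4E(\theta,z)+2h^2D$.

If $D\le\varepsilon$, the point $z=0$ already solves the whole block. We process the remaining blocks in parallel.

### 4.2 Multilevel path following (`MLPath`)

The method refines a binary tree of parameters. Each node stores a model and an estimate of the full gradient at that model. A child corrects its parent's estimate by sampling clients. The number of nodes doubles at each level, while the variance of a correction falls by a factor of four. The fine levels are therefore cheap.

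Put
$$e_l=4^{-l}D,\qquad J=\min\{l:6e_l\le\varepsilon\},\qquad m_l=q\,4^{J-l}.$$
When $n\ge q$, also put
$$l_0=\min\{l\ge0:m_l\le n\},\qquad B_l=\lceil4000\,m_l(3/2)^{l-l_0}\rceil,\qquad K=\lceil36\sqrt q\,\rceil,$$
and let $a_k=k/(4\ell)$ and $A_k=k(k+1)/(8\ell)$. All sampled clients are independent and uniform.

> **Algorithm 1: `MLPath` on one block, for $n\ge q$**
>
> 1. The root has parameter $0$ and model $0$. Its estimate is the mean of $u_i(0,0)$ over all clients if $l_0>0$, and over $B_0$ sampled clients otherwise.
> 2. For $l=1,\dots,J$, do the following in parallel for every node $(\theta,w,v)$ of level $l-1$ and both $\theta'\in\{\theta,\theta+2^{-l}\}$.
>
>    **(a)** Set $x_0=s_0=w$. For $k=1,\dots,K$, sample a batch $I_k$ of $400K$ clients and compute
>    $$y_k=\frac{A_{k-1}x_{k-1}+a_ks_{k-1}}{A_k},\qquad \hat g_k=v+\frac1{|I_k|}\sum_{i\in I_k}\big(u_i(\theta',y_k)-u_i(\theta,w)\big),$$
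>    $$s_k=s_{k-1}-a_k\hat g_k,\qquad x_k=\frac{A_{k-1}x_{k-1}+a_ks_k}{A_k}.$$
>    Set $w'=x_K$.
>
>    **(b)** If $l<l_0$, let $v'$ be the mean of $u_i(\theta',w')$ over all clients. Otherwise, let $v'$ be $v$ plus the mean of $u_i(\theta',w')-u_i(\theta,w)$ over $B_l$ sampled clients. Store the node $(\theta',w',v')$.
> 3. For each leaf $(\theta,w,v)$, output $w$ on the cell $[\theta,\theta+2^{-J}]$.

When $n<q$, we drop the estimates $v$. Step (a) is replaced by minibatch `Katyusha` [1] on $G(\theta',\cdot)$, started at $w$ with batch size $\lceil\sqrt n\rceil$ and run to reduce the expected gap by a factor of 18.

**Proposition 4.2.** *Assume (P1)–(P3) and $D>\varepsilon$. The output has expected gap at most $\varepsilon$ at every $\theta\in[0,1]$. The method uses $O(\min\{m_0,\sqrt{nm_0}\})$ uploads and $O(J\sqrt q)$ rounds, where $m_0\le24qD/\varepsilon$. If $n\ge q$, the same holds for a rounded version that uploads $O(d\min\{m_0,\sqrt{nm_0}\})$ bits in expectation.*

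Summing over the blocks gives the main upper bound.

**Theorem 4.3.** *For $\varepsilon\le\Delta/2$, `MLPath` meets Assumption 3.1 and computes an $\varepsilon$-path with*
$$O\big(\min\{\Gamma,\sqrt{n\Gamma}\}\big)\ \text{uploads and proximal calls},\qquad O\big(\sqrt\chi\log(\Delta/\varepsilon)\big)\ \text{rounds}.$$
*For $n\ge\chi+2$, its rounded version uploads $O(d\,\mathcal C)$ bits in expectation.*

Each upload requires at most two models to be sent to the client. Afterwards, a client obtains its model for any chosen $\lambda$ from one downloaded vector and one proximal call.

**Remark 4.4 (all weights simultaneously).** With $O(\log(\Gamma/\delta))$ parallel repetitions, one obtains, with probability at least $1-\delta$,
$$\sup_{0<\lambda\le\Lambda}\ \frac\mu n\sum_i\|\hat x_i(\lambda)-x_i^\star(\lambda)\|^2=O(\varepsilon).$$
This bound remains valid when $\lambda$ is chosen after inspecting the models.

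### 4.3 Beyond federated learning: regularization paths

Proposition 4.2 uses only (P1)–(P3), so it applies to other families as well.

**Corollary 4.5.** *Let $f_1,\dots,f_n$ be nonnegative, convex and $L$-smooth, with $\frac1n\sum_if_i(0)\le\Delta$. Let $0<\tau_0\le L$, $\varepsilon<\Delta$ and $\Gamma'=L\Delta/(\tau_0\varepsilon)$. Then $\frac1n\sum_if_i(z)+\frac\tau2\|z\|^2$ can be minimized to expected accuracy $\varepsilon$ for every $\tau\in[\tau_0,L]$ with $O(\min\{\Gamma',\sqrt{n\Gamma'}\})$ component gradients in total.*

In particular, at accuracy $\varepsilon=L\Delta/(\tau_0n)$, the whole path costs $O(1)$ passes over the data.

## A Table of frequently used notation

| Symbol | Meaning |
|---|---|
| $\chi$, $\Gamma$, $\mathcal C$ | $\min\{L,\Lambda\}/\mu$, $\ \chi\Delta/\varepsilon$, $\ \min\{\Gamma,\sqrt{n\Gamma}\}$ |
| $\ell$, $\nu$, $q$, $D$ | Smoothness, strong convexity, condition number and initial loss of a block |
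| $u_i$, $E$ | Gradient of an envelope, and suboptimality of their average |
| $e_l$, $J$ | Target gap at level $l$, and depth of the tree |
| $N$, $p$, $\vartheta$ | Number of hard weights, number of pairs of groups, fraction of clients per group |

## B Proof of Theorem 3.1

### B.1 A convex clock

Let $c=\chi\mu/2\ge4\mu$ and $\sigma=\sqrt{2\Delta/c}$. Fix an integer $N\ge1$. Put $t_0=0$ and, for $1\le j\le N$,
$$t_j=\frac14+\frac{j}{12N},\qquad s_j=\sigma(1-2t_j),\qquad \lambda_j=\frac{c\,t_j}{1-2t_j}-\mu.$$
Then
$$\frac c2\le\lambda_j+\mu\le c,\qquad \mu\le\frac c4\le\lambda_j\le\Lambda,\qquad \frac16\le\frac{\lambda_j}{\lambda_j+\mu+c}\le\frac12.\tag{4}$$
Given vectors $b_1,\dots,b_N$, put $b_0=0$ and define
$$H(s,x)=\max_{0\le j\le N}\big\{c\sigma t_j(\sigma-s)-\Delta t_j^2-\langle b_j,x\rangle\big\},\qquad \phi(y)=\min_{y'}\Big\{H(y')+\frac c2\|y-y'\|^2\Big\},$$
where $y=(s,x)$.

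**Lemma B.1.** *The function $\phi$ is convex, $c$-smooth and nonnegative, and $\phi(0)\le\Delta$. It depends on $x$ only through the projection onto $\operatorname{span}\{b_j\}$. Moreover, $\nabla\phi(s_j,x)=(-c\sigma t_j,-b_j)$ whenever*
$$\langle b_j-b_k,\ x+b_j/c\rangle\le\frac{\Delta}{144N^2}\qquad\text{for all }0\le k\le N.\tag{5}$$

*Proof.* The function $\phi$ is a Moreau envelope of $H$, and $0\le\phi\le H$. Also $H(0)=\Delta\max_j(2t_j-t_j^2)\le\Delta$. This gives the first two sentences.

A vector $g$ equals $\nabla\phi(y)$ if $g\in\partial H(y-g/c)$. For the claimed $g$, the point $y-g/c$ is $(\sigma(1-t_j),\,x+b_j/c)$. There, piece $j$ of $H$ exceeds piece $k\ne j$ by
$$\Delta(t_j-t_k)^2-\langle b_j-b_k,x+b_j/c\rangle,$$
which is nonnegative by (5). ∎

Fix an integer $1\le p\le n/2$. Form groups $\mathsf A_1,\mathsf B_1,\dots,\mathsf A_p,\mathsf B_p$ of $\lfloor n/(2p)\rfloor$ clients each. Every group holds a fraction $\vartheta\in[\frac1{4p},\frac1{2p}]$ of the clients.

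Every loss will contain $\frac\mu2\|(s,x)\|^2$. An $\mathsf A$-client adds a clock $\phi(s,x)$, and a $\mathsf B$-client adds a mirrored clock $\phi(-s,x)$. The vectors $b_j$ depend on the group. Leftover clients add nothing.

The optimality conditions of (2) are
$$\nabla f_i(x_i)+\lambda(x_i-\bar x)=0\qquad\text{for all }i.\tag{6}$$
At $\lambda=\lambda_j$, give the three types of clients the $s$-coordinates $s_j$, $-s_j$ and $0$. Their mean is zero, and $(\lambda_j+\mu)s_j=c\sigma t_j$. Hence the $s$-part of (6) holds whenever (5) does. To identify $x^\star(\lambda_j)$, it thus suffices to solve the $x$-part with clock gradients $-b_j$ and then verify (5).

### B.2 The instance and its solutions

Let $x=(x^1,\dots,x^p)$. Each $x^\alpha$ lies in a copy of the space $\mathcal X$ with orthonormal basis $\mathbf e_{j,m}$, where $1\le j\le N$ and $1\le m\le M$. Put $W=\operatorname{span}_j\{\mathbf e_{j,1}\}$.

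Let $P_{\mathsf A}$ be the orthogonal projection onto the span of the vectors $\mathbf e_{j,m}-\mathbf e_{j,m+1}$ with $m$ even. Define $P_{\mathsf B}$ in the same way with $m$ odd. Then $\mathcal L=2(P_{\mathsf A}+P_{\mathsf B})$ is the Laplacian of $N$ disjoint paths.

Fix a scalar $b>0$.

- Clients in $\mathsf A_\alpha$ use $b_j=b\,\mathbf e_{j,1}$ in copy $\alpha$, and add the term $\frac c2\|P_{\mathsf A}x^\alpha\|^2$.
- Clients in $\mathsf B_\alpha$ use $b_j=0$, and add the term $\frac c2\|P_{\mathsf B}x^\alpha\|^2$.

In each loss, the clock and the added term act on orthogonal subspaces. All losses are therefore $\mu$-strongly convex and $(\mu+c)$-smooth, with $\mu+c\le L$. They are nonnegative and satisfy $f_i(0)\le\Delta$.

Let $y_j$ be the mean of the clients' components in copy $\alpha$ at $\lambda=\lambda_j$. Condition (6) reads
$$\big((\lambda_j+\mu)I+cP_i\big)x_i^\alpha=\lambda_jy_j+\mathbf 1_{i\in\mathsf A_\alpha}\,b\,\mathbf e_{j,1},\tag{7}$$
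where $P_i$ is $P_{\mathsf A}$ on $\mathsf A_\alpha$, is $P_{\mathsf B}$ on $\mathsf B_\alpha$, and is $0$ otherwise. Solving (7) and averaging over $i$ gives
$$(I+\kappa_j\mathcal L)\,y_j=\frac{\vartheta b}{\mu}\mathbf e_{j,1},\qquad \kappa_j=\frac{\vartheta\chi}{4}\cdot\frac{\lambda_j}{\lambda_j+\mu+c}\in\Big[\frac{\vartheta\chi}{24},\frac{\vartheta\chi}{8}\Big].$$
Put
$$\omega_j=(1+4\kappa_j)^{-1/2},\qquad \rho_j=\frac{1-\omega_j}{1+\omega_j},\qquad \omega=(1+\vartheta\chi/6)^{-1/2}.$$
Then $\kappa_j(1-\rho_j)^2=\rho_j$ and $\omega/2\le\omega_j\le\omega$. Substitution shows that
$$y_j=\frac{\vartheta b}{\mu}\,\frac{1-\rho_j}{1-\rho_j^{2M}}\sum_{m=1}^M\big(\rho_j^{m-1}+\rho_j^{2M-m}\big)\mathbf e_{j,m}.$$

View $\mathcal X$ inside the space of infinite square-summable sequences. As $M\to\infty$, the vector $y_j$ converges to
$$y_j^\infty=\frac{\vartheta b}{\mu}\sqrt{\omega_j}\;k_j,\qquad k_j=\sqrt{1-\rho_j^2}\sum_{m\ge1}\rho_j^{m-1}\mathbf e_{j,m},\qquad\|k_j\|=1.$$
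Choose $M>4T+2$ so large that, for all $j$,
$$\|y_j-y_j^\infty\|\le\tfrac14\|y_j^\infty\|,\qquad \langle y_j,\mathbf e_{j,1}\rangle\le\frac{2(1-\rho_j)\vartheta b}{\mu}\le\frac{4\omega\vartheta b}{\mu}.\tag{8}$$

It remains to verify (5), which is trivial for $\mathsf B$-clients. Let $\eta=\vartheta\omega b^2/\mu$. By (4), (7) and (8), the left side of (5) for an $\mathsf A$-client is at most $4\eta+3b^2/c$. Since $1/\omega\le1+\vartheta\chi/6$,
$$\frac{b^2}{c}=\frac{2\eta}{\chi\vartheta\omega}\le\eta\Big(\frac13+\frac{8p}{\chi}\Big).$$
Thus (5) holds, and (7) describes the true solution, provided that
$$3456\,N^2\,\eta\,(1+p/\chi)\le\Delta.\tag{9}$$

### B.3 What the uploads can span

Let $V$ be the forward shift, with $V\mathbf e_{j,m}=\mathbf e_{j,m+1}$ for $m<M$ and $V\mathbf e_{j,M}=0$. Let $T_\alpha$ count the uploads of $\mathsf A_\alpha\cup\mathsf B_\alpha$. Let $\mathcal S_\alpha$ be the projection of $\mathcal S$ onto copy $\alpha$, and put $\widetilde{\mathcal S}_\alpha=\mathcal S_\alpha+P_{\mathsf B}\mathcal S_\alpha$.

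**Lemma B.2.** *For $i\notin\mathsf A_\alpha$, the $\alpha$-component of every output of client $i$ lies in $\widetilde{\mathcal S}_\alpha$. This space has dimension at most $2T_\alpha$. It is contained in a $V^\top$-invariant space of dimension at most $N+4T_\alpha$.*

*Proof.* By the form of the gradients, the projection of $\operatorname{cl}_i(\mathcal S)$ onto copy $\alpha$ is contained in

- $\mathcal S_\alpha+P_{\mathsf A}\mathcal S_\alpha+W$, if $i\in\mathsf A_\alpha$;
- $\mathcal S_\alpha+P_{\mathsf B}\mathcal S_\alpha$, if $i\in\mathsf B_\alpha$;
- $\mathcal S_\alpha$, otherwise.

This proves the first claim. It also gives $\dim\mathcal S_\alpha\le T_\alpha$, and hence the second claim.

For the third, we maintain a space $\mathcal E\supseteq\mathcal S_\alpha+W$ that is invariant under both $P_{\mathsf A}$ and $V^\top$. Initially $\mathcal E=W$. Only an upload from $\mathsf B_\alpha$ can leave $\mathcal E$, and it requires adding one vector $v_1=P_{\mathsf B}v$ with $v\in\mathcal E$.

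On vectors that vanish at $m=M$, we have $V^\top V=I$ and
$$2(P_{\mathsf A}+P_{\mathsf B})=2I-V-V^\top-\Pi_W,\tag{10}$$
where $\Pi$ denotes orthogonal projection. Thus $2v_1\equiv-Vv\pmod{\mathcal E}$. The space
$$\mathcal E_1=\mathcal E+\mathbb Rv_1=\mathcal E+\mathbb RVv$$
is therefore $V^\top$-invariant. Since $P_{\mathsf B}v_1=v_1$, identity (10) also gives $2P_{\mathsf A}v_1\equiv-Vv_1\pmod{\mathcal E_1}$. Consequently
$$\mathcal E_2=\mathcal E_1+\mathbb RP_{\mathsf A}v_1=\mathcal E_1+\mathbb RVv_1$$
is invariant under both $P_{\mathsf A}$ and $V^\top$. We replace $\mathcal E$ by $\mathcal E_2$.

Each such update adds at most two dimensions and extends the support by at most two positions. At most $T_\alpha$ updates cover $\mathcal S_\alpha$. At most $T_\alpha$ more, applied to a basis of $\mathcal S_\alpha$, cover $\widetilde{\mathcal S}_\alpha$. Position $M>4T+2$ is never reached, so (10) applies throughout. ∎

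**Lemma B.3.** *If $\mathcal E\subseteq\mathcal X$ is $V^\top$-invariant, then $\sum_{j=1}^N\|\Pi_{\mathcal E}k_j\|^2\le4\omega\dim\mathcal E$.*

*Proof.* The restriction of $V^\top$ to $\mathcal E$ is nilpotent, so it is strictly triangular in some orthonormal basis. Every vector $v$ of this basis satisfies $\langle(V^\top)^rv,v\rangle=0$ for all $r\ge1$.

Define polynomials $v_j(\zeta)=\sum_m\langle v,\mathbf e_{j,m}\rangle\zeta^{m-1}$. The inner products above are the nonconstant Fourier coefficients of $\sum_j|v_j(e^{\mathrm it})|^2$. Hence
$$\sum_j|v_j(e^{\mathrm it})|^2=1\qquad\text{for every }t.\tag{11}$$

For $0<w\le1$, the Poisson kernel of the disc at the point $(1-w)/(1+w)$ is
$$\mathcal P_w(t)=\frac{w}{w^2\cos^2(t/2)+\sin^2(t/2)}.$$
It has mean one, and $w\mathcal P_w(t)$ is nondecreasing in $w$. Use $1-\rho_j^2\le4\omega_j$, the Poisson formula, Jensen's inequality and $\omega_j\le\omega$ to get
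$$\langle v,k_j\rangle^2=(1-\rho_j^2)\,v_j(\rho_j)^2\le4\omega\int_0^{2\pi}|v_j(e^{\mathrm it})|^2\,\mathcal P_\omega(t)\,\frac{dt}{2\pi}.$$
By (11), $\sum_j\langle v,k_j\rangle^2\le4\omega$. Summing over the basis proves the lemma. ∎

### B.4 Completing the proof

**Uploads.** The two lemmas give
$$\sum_j\|\Pi_{\widetilde{\mathcal S}_\alpha}k_j\|^2\le\min\{2T_\alpha,\ 4\omega(N+4T_\alpha)\}\le\frac N4+32\,\omega T_\alpha.$$
The first term of the minimum uses that the $k_j$ are orthonormal. For the last inequality, use the second term if $\omega\le1/16$ and the first otherwise.

Suppose that $T\le pN/(128\omega)$. Then the average of $\operatorname{dist}^2(k_j,\widetilde{\mathcal S}_\alpha)$ over $(j,\alpha)$ is at least $1/2$. By (8), the average of $\operatorname{dist}^2(y_j,\widetilde{\mathcal S}_\alpha)/\|y_j^\infty\|^2$ is at least $\frac14-\frac1{16}\ge\frac18$. Also $\|y_j^\infty\|^2\ge\vartheta\eta/(2\mu)$.

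At least half of the clients lie outside $\mathsf A_\alpha$. For each of them, (7) expresses the optimal $\alpha$-component as a symmetric matrix applied to $y_j$. This matrix preserves $\widetilde{\mathcal S}_\alpha$, and its eigenvalues are at least $1/6$ by (4). The client's error in copy $\alpha$ is therefore at least $\frac16\operatorname{dist}(y_j,\widetilde{\mathcal S}_\alpha)$.

Strong convexity gives
$$F_\lambda(\hat x)-\min F_\lambda\ge\frac{\mu}{2n}\sum_i\|\hat x_i-x_i^\star(\lambda)\|^2.\tag{12}$$
Hence, in every run of the algorithm,
$$\frac1N\sum_{j}\big(F_{\lambda_j}(\hat x(\lambda_j))-\min F_{\lambda_j}\big)\ge\frac\mu2\cdot\frac12\cdot\frac1{36}\cdot\frac p8\cdot\frac{\vartheta\eta}{2\mu}\ge\frac{\eta}{9216}.$$
Choose $b$ so that $\eta=10^4\varepsilon$. Then the expected gap exceeds $\varepsilon$ at some $\lambda_j$. An $\varepsilon$-path therefore requires $T>pN/(128\omega)$.

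Now take
$$p=\min\{\lfloor n/2\rfloor,\lfloor10^{-8}\Gamma\rfloor\}=\Theta(\min\{n,\Gamma\}),\tag{13}$$
and let $N$ be the largest integer satisfying (9). We have $\varepsilon(1+p/\chi)\le2\cdot10^{-8}\Delta$, so $N\ge1$. Since $\omega^{-2}\ge1+\chi/(24p)$,
$$T=\Omega\left(p\sqrt{\frac\Delta\varepsilon\cdot\frac{1+\chi/p}{1+p/\chi}}\right)=\Omega\big(\sqrt{p\,\Gamma}\big)=\Omega(\mathcal C).$$
Taking $N=1$ instead gives $T>p/128$ at the single weight $\lambda_1=c-\mu$.

**Rounds.** Take $p=N=1$ and $\eta=\Delta/6912$, so that (9) holds. Each round extends the support of $\mathcal S_1$ by at most one position. All outputs therefore vanish beyond position $R+1$. For large $M$, (12) and Jensen's inequality give
$$\varepsilon\ge\frac\mu4\,\rho_1^{2R+2}\|y_1^\infty\|^2\ge\frac{\eta}{32}\,\rho_1^{2R+2}\ge10^{-6}\Delta\,\rho_1^{2R+2}.$$
Moreover,
$$\log(1/\rho_1)\le\rho_1^{-1/2}-\rho_1^{1/2}=\kappa_1^{-1/2}\le\sqrt{96/\chi}.$$
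Thus $R+1=\Omega(\sqrt\chi\log(\Delta/\varepsilon))$. The upload bound forces $R\ge1$, which finishes the proof. ∎

## C Proof of Theorem 3.2

Take $p$ as in (13), so that $p\ge\chi/4$. Use the clocks and groups of Section B.1 with no chain terms, and index all $2p$ groups by $\alpha$. Put
$$d'=d-1,\qquad b^2=1000\,p\mu\varepsilon,\qquad N=\Big\lfloor\sqrt{\Gamma/(2448000\,p)}\Big\rfloor\ge1.$$
Group $\alpha$ builds its clock from vectors $b_{\alpha1},\dots,b_{\alpha N}$. All these vectors are independent and uniform on $\{\pm b/\sqrt{d'}\}^{d'}$. Every realization is an admissible instance.

**The solutions.** With clock gradients $-b_{\alpha j}$, the $x$-part of (6) has mean $z_j$ and solution $x_i$ given by
$$z_j=\frac\vartheta\mu\sum_\alpha b_{\alpha j},\qquad x_i=\frac{\lambda_jz_j+b_{\alpha j}}{\lambda_j+\mu}\quad\text{for $i$ in group }\alpha.\tag{14}$$
For leftover clients, the term $b_{\alpha j}$ in $x_i$ is absent.

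Let $\mathcal G$ be the event that
$$\Big|\Big\langle b_{\alpha k},\sum_{\alpha'\ne\alpha}b_{\alpha'j}\Big\rangle\Big|\le\frac{b^2p}{\chi}\qquad\text{for all }\alpha,j,k.$$
Each inner product is $b^2/d'$ times a sum of at most $2pd'$ independent signs. Hoeffding's inequality and a union bound give
$$\Pr(\mathcal G^c)\le4pN^2e^{-d'/(16\chi)}\le4pN^2\Gamma^{-2}\le\frac1{256p}.$$
On $\mathcal G$ we have $|\langle b_{\alpha k},z_j\rangle|\le2.5\,b^2/(\mu\chi)$. The left side of (5) is then at most
$$\frac{5b^2}{\mu\chi}+\frac{6b^2}{c}=\frac{17b^2}{\mu\chi}\le\frac{\Delta}{144N^2}.$$
So (14) is the true solution on $\mathcal G$.

**The information bound.** Suppose the expected number of uploaded bits is at most $d'pN/4$ on every instance. Let $Z$ consist of the transcript and all random coins.

For fixed coins, the inputs that produce a given transcript form a product set over the groups. The groups' data are therefore conditionally independent given $Z$.

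For a uniform sign $\xi$, Pinsker's inequality gives $\mathbb E\operatorname{Var}(\xi\mid Z)\ge1-2I(\xi;Z)$, with information measured in bits. The input signs are independent of each other and of the coins. Their mutual informations with $Z$ thus sum to at most the expected transcript length. Writing $\operatorname{Var}$ also for the sum of coordinate variances, we get, for every $\alpha$,
$$\sum_j\sum_{\alpha'\ne\alpha}\mathbb E\operatorname{Var}(b_{\alpha'j}\mid Z)\ge b^2\Big((2p-1)N-\frac{pN}2\Big)\ge\frac{b^2pN}{2}.$$

Invert (14) to turn client $i$'s output at $\lambda_j$ into an estimate of $z_j$. Project this estimate onto the ball of radius $b/\mu$, which contains $z_j$, and call the result $\hat z_{ij}$. It depends only on $Z$ and the data of the client's own group. By conditional independence,
$$\frac1N\sum_j\mathbb E\|\hat z_{ij}-z_j\|^2\ge\frac{\vartheta^2}{\mu^2}\cdot\frac{b^2p}{2}\ge\frac{b^2}{32p\mu^2}.$$
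The event $\mathcal G^c$ contributes at most $(4b^2/\mu^2)\Pr(\mathcal G^c)\le b^2/(64p\mu^2)$ to the left side.

On $\mathcal G$, we have $\|\hat x_i(\lambda_j)-x_i^\star(\lambda_j)\|\ge\frac12\|\hat z_{ij}-z_j\|$, because $\lambda_j\ge\mu$. By (12), the expected gap, averaged over $j$ and the instance, is at least
$$\frac\mu2\cdot\frac14\cdot\frac{b^2}{64p\mu^2}=\frac{1000}{512}\,\varepsilon>\varepsilon.$$
This is a contradiction. Some instance therefore requires more than $d'pN/4=\Omega(d\sqrt{p\Gamma})=\Omega(d\,\mathcal C)$ bits. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 4.1

**(P1).** In a block, $\ell_\lambda\le\ell$ and $1/\nu_\lambda\le2/\ell+1/\mu$. Let $x_i^\circ$ minimize $f_i$, and put $\gamma=\mu/(\lambda+\mu)$. By strong convexity,
$$g_{i,\lambda}(0)\le f_i(\gamma x_i^\circ)+\frac{\lambda\gamma^2}{2}\|x_i^\circ\|^2\le(1-\gamma)f_i(0)=\frac{\nu_\lambda}{\mu}f_i(0).$$
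The resulting bound also holds for $\lambda=\infty$. Since $\nu_\lambda\le\min\{\mu,\ell\}$, we obtain $G(\theta,0)\le D$.

Let $z^\star$ minimize $G(\theta,\cdot)$, and write $u=u(\theta,z)$, $u^\star=u(\theta,z^\star)$ and $E=E(\theta,z)$. The standard inequalities for smooth convex functions and (P1) give
$$\|u\|_n^2\le2\ell(E+D),\qquad\|u^\star\|_n^2\le2\ell D,\qquad\|u-u^\star\|_n^2\le2\ell E.\tag{15}$$

**(P2).** Passing from $\theta$ to $\theta'$ changes $t=1/\lambda$ by $\delta=(\theta'-\theta)/\ell$. If $x$ is client $i$'s proximal point at $z$, then
$$u_i=\nabla f_i(x),\qquad z=x+tu_i,\qquad g_i(\theta,z)=f_i(x)+\tfrac t2\|u_i\|^2.$$
The same $x$ is the proximal point of $z+\delta u_i$ at parameter $\theta'$. Therefore
$$u_i(\theta',z+\delta u_i)=u_i,\qquad g_i(\theta',z+\delta u_i)=g_i(\theta,z)+\tfrac\delta2\|u_i\|^2.\tag{16}$$
Smoothness gives $\|u_i(\theta',z)-u_i\|\le h\|u_i\|$, and (15) yields (P2).

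**(P3).** By (16) and smoothness,
$$G(\theta',z)\le G(\theta,z)-\tfrac\delta2\|u\|_n^2+\tfrac{\ell\delta^2}2\|u\|_n^2.$$
Next apply (16) at $z^\star$ and average the tangent planes of the $g_i(\theta',\cdot)$ at the points $z^\star+\delta u_i^\star$. Their slopes average to zero, so
$$\min G(\theta',\cdot)\ge G(\theta,z^\star)-\tfrac\delta2\|u^\star\|_n^2.$$
Subtracting and using (15),
$$E(\theta',z)\le E+h\big(E+2\sqrt{ED}\big)+h^2(E+D)\le4E+2h^2D.\qquad∎$$

### D.2 Proof of Proposition 4.2

We show that every node $(\theta,w,v)$ of level $l$ satisfies
$$\mathbb E\,E(\theta,w)\le e_l.\tag{17}$$
The root does so by (P1). At a leaf, (17) and (P3) bound the expected gap on its cell by $6e_J\le\varepsilon$. Minimality of $J$ gives $m_0\le24qD/\varepsilon$.

If a parent satisfies (17), then (P3) shows that its child at level $l$ starts with
$$\mathbb E\,E(\theta',w)\le4e_{l-1}+2e_l=18e_l.\tag{18}$$

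**The case $n<q$.** We use the minibatch guarantee of [1, Section 5]. It concerns an average of $n$ convex $\ell$-smooth functions plus a $\nu$-strongly convex regularizer. With batch size $B\le n$, `Katyusha` reduces the expected gap by any fixed factor using $O(n+B\sqrt q+\sqrt{nq})$ component gradients, evaluated in batches of size $B$ or $n$.

Apply it to the functions $g_i-\frac\nu2\|\cdot\|^2$ with regularizer $\frac\nu2\|\cdot\|^2$ and $B=\lceil\sqrt n\rceil$. By (18), each child attains (17) with $O(\sqrt{nq})$ uploads and $O(\sqrt q)$ rounds. The total is $O(2^J\sqrt{nq})=O(\sqrt{nm_0})$ uploads. Since $n<m_0$, this proves the claim.

**The case $n\ge q$.** To cover the rounded version as well, we allow each upload to carry fresh zero-mean noise. Its variance is at most $\ell e_l$ for sampled uploads at level $l$, and at most $\ell e_{l_0}/8$ for uploads in which all clients take part. Along with (17), we prove
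$$\mathbb E\|r\|^2\le\frac{\nu e_J}{4},\qquad r:=v-\nabla G(\theta,w).\tag{19}$$

*Step (a).* Assume (17) and (19) for the parent. Let $z^\star$ minimize $G(\theta',\cdot)$, and put $u^\star=u(\theta',z^\star)$. By (P2), (15) and (18),
$$\mathbb E\|u^\star-u(\theta,w)\|_n^2\le4\ell\cdot18e_l+4\ell\cdot4^{-l}\cdot2D=80\,\ell e_l.\tag{20}$$

Define
$$\Phi(z)=G(\theta',z)+\langle r,z\rangle,\qquad \beta_k=\Phi(z^\star)-\Phi(y_k)-\langle\nabla\Phi(y_k),z^\star-y_k\rangle\ge0.$$
The noise $\xi_k=\hat g_k-\nabla\Phi(y_k)$ has conditional mean zero. Smoothness and convexity give $\|u(\theta',y_k)-u^\star\|_n^2\le2\ell\beta_k$. Together with (20), this yields
$$\mathbb E\|u(\theta',y_k)-u(\theta,w)\|_n^2\le4\ell\,\mathbb E\beta_k+160\,\ell e_l.\tag{21}$$
The batch has $400K$ clients and $a_k\le K/(4\ell)$, so
$$a_k^2\,\mathbb E\|\xi_k\|^2\le a_k\,\frac{4\,\mathbb E\beta_k+161e_l}{1600}\le a_k\Big(\frac{\mathbb E\beta_k}{2}+\frac{e_l}{9}\Big).\tag{22}$$

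Since $\ell a_k^2/A_k\le1/2$, smoothness and convexity of $\Phi$ give
$$A_k\Phi(x_k)\le A_{k-1}\Phi(x_{k-1})+a_k\big(\Phi(z^\star)-\beta_k+\langle\nabla\Phi(y_k),s_k-z^\star\rangle\big)+\tfrac14\|s_k-s_{k-1}\|^2.$$
The update of $s_k$ and Young's inequality give
$$a_k\langle\hat g_k,s_k-z^\star\rangle=\tfrac12\big(\|s_{k-1}-z^\star\|^2-\|s_k-z^\star\|^2-\|s_k-s_{k-1}\|^2\big),$$
$$-a_k\langle\xi_k,s_k-z^\star\rangle\le-a_k\langle\xi_k,s_{k-1}-z^\star\rangle+a_k^2\|\xi_k\|^2+\tfrac14\|s_k-s_{k-1}\|^2.$$
Combine these three relations, take expectations, apply (22) and sum over $k$. Using (18) and strong convexity for the initial distance,
$$\mathbb E[\Phi(w')-\Phi(z^\star)]+\frac{\sum_ka_k\mathbb E\beta_k}{2A_K}\le\frac{\mathbb E\|w-z^\star\|^2}{2A_K}+\frac{e_l}9\le\frac{144\,q\,e_l}{K^2}+\frac{e_l}9\le\frac{2e_l}{9}.$$
Strong convexity and Young's inequality also give $\Phi(w')-\Phi(z^\star)\ge\frac12E(\theta',w')-\|r\|^2/\nu$. By (19),
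$$\mathbb E\,E(\theta',w')+\frac1{A_K}\sum_ka_k\mathbb E\beta_k\le\frac{4e_l}9+\frac{e_J}2\le e_l.\tag{23}$$
This proves (17) for the child.

*Step (b).* Note that $\ell e_l/m_l=\nu e_J$ for every $l$. At a level $l<l_0$, the error $r$ consists only of upload noise. Since $n\ge m_{l_0}$,
$$\mathbb E\|r\|^2\le\frac{\ell e_{l_0}}{8n}\le\frac{\nu e_J}{8}.$$
At every level $l\geq1$, (15), (20) and (23) give
$$\mathbb E\|u(\theta',w')-u(\theta,w)\|_n^2\le164\,\ell e_l.\tag{24}$$
For $l\ge l_0$, the child's error is the parent's error plus a conditionally centered term of second moment at most $165\,\ell e_l/B_l$. The error of a sampled root obeys the same bound, because $\|u(0,0)\|_n^2\le2\ell D$. Along a branch, these second moments sum to at most
$$\frac{165}{4000}\,\nu e_J\sum_{k\ge0}(2/3)^k\le\frac{\nu e_J}{8}.$$
Adding the error inherited from level $l_0-1$, if there is one, proves (19).

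*Uploads and rounds.* Write $Q=\min\{m_0,\sqrt{nm_0}\}$. There are three contributions.

- Step (a) uses $O(2^JK^2)=O(\sqrt{qm_0})=O(Q)$ uploads, since $q\le\min\{n,m_0\}$.
- The sampled estimates use $\sum_{l\ge l_0}2^lB_l=O(2^{l_0}m_{l_0})$ uploads, a geometric series with ratio $3/4$. Here $2^{l_0}m_{l_0}=\sqrt{m_0m_{l_0}}\le Q$.
- If $l_0\ge1$, then $m_{l_0-1}>n$. The levels $l<l_0$ then use at most $n2^{l_0}\le2\sqrt{nm_0}=2Q$ uploads.

Each level takes at most $K+1$ rounds.

*Bits.* To meet a variance allowance $\tau$, round each coordinate independently and without bias to the lattice $\sqrt{\tau/d}\,\mathbb Z$. Encode an integer $k$ by a prefix-free code of length $O(\log(2+k^2))$. By Jensen's inequality, a random vector $X$ then costs
$$O\big(d\log(2+\mathbb E\|X\|^2/\tau)\big)$$
bits in expectation.

By (24) and the bound at the root, each sampled upload for an estimate costs $O(d)$ bits.

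By (21), an upload in iteration $k$ of step (a) costs $O(d\log(2+\mathbb E\beta_k/e_l))$ bits. Inequality (23) gives $\sum_kk\,\mathbb E\beta_k\le K^2e_l$. Hence
$$\sum_{k=1}^K\log\Big(2+\frac{\mathbb E\beta_k}{e_l}\Big)\le\sum_{k=1}^K\log\frac Kk+\sum_{k=1}^K\log\Big(2+\frac{k\,\mathbb E\beta_k}{Ke_l}\Big)=O(K).$$
These uploads therefore cost $O(d)$ bits on average.

All levels $l<l_0$ use the same lattice for their estimates. Each client encodes its rounded gradient as a difference from its rounded gradient at the parent node, or from zero at the root. By (24), this costs $O(d(1+l_0-l))$ bits per client on average. Finally,
$$\sum_{l<l_0}n2^l(1+l_0-l)=O(n2^{l_0})=O(Q).$$
The total is $O(dQ)$ bits. ∎

### D.3 Proof of Theorem 4.3 and Remark 4.4

In the block with $\ell=2^{-k}\ell_\Lambda$,
$$qD=(2+\ell/\mu)\min\{1,\ell/\mu\}\,\Delta\le3\Delta\ell/\mu\le3\cdot2^{-k}\chi\Delta.$$
Thus $m_0\le72\cdot2^{-k}\Gamma$, and the costs in Proposition 4.2 sum geometrically to $O(\mathcal C)$. Every block has $q\le\chi+2$ and $J=O(\log(\Delta/\varepsilon))$, which gives the round bound and the condition for the bit bound.

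Each upload uses at most two proximal calls. Without rounding, the server only forms linear combinations of uploads, so Assumption 3.1 holds. This proves the theorem.

For the remark, note that there are $O(\sqrt\Gamma)$ leaves in total. By (17) and Markov's inequality, one run's model at a leaf is within $\varrho=\sqrt{8e_J/\nu}$ of the leaf's minimizer with probability at least $3/4$.

Among the independent runs, select the model with the smallest ball around it that contains a majority of the models. With $O(\log(\Gamma/\delta))$ runs, Hoeffding's inequality and a union bound show that, with probability $1-\delta$, every selected model is within $3\varrho$ of its minimizer.

By (P3), the minimizer moves by at most $\sqrt{4e_J/\nu}$ within a cell. The proximal map is $(\nu_\lambda/\mu)$-Lipschitz, and $\nu_\lambda^2/\mu\le\nu_\lambda\le3\nu$. This gives the stated bound on all processed blocks. On blocks with $D\le\varepsilon$, it follows from (12). ∎

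### D.4 Proof of Corollary 4.5

Use the blocks $\tau=\nu(1+\theta)$ with $\nu=2^k\tau_0\le L$. Set
$$g_i(\theta,z)=f_i(z)+\frac\tau2\|z\|^2,\qquad \ell=3L,\qquad D=\Delta.$$
Property (P1) is immediate. Property (P2) follows from $\frac\nu2\|z\|^2\le E+D$, where $E=E(\theta,z)$.

For (P3), let $z^\star$ minimize $G(\theta,\cdot)$. Then $\|z-z^\star\|^2\le2E/\nu$ and $\|z^\star\|^2\le2D/\nu$, so
$$G(\theta',z)-G(\theta',z^\star)\le E+h\big(E+2\sqrt{ED}\big),\qquad E(\theta',z^\star)\le\frac{\nu^2h^2\|z^\star\|^2}{2\nu}\le h^2D.$$
The two bounds sum to at most $3E+2h^2D$. Apply Proposition 4.2 with $m_0\le72\cdot2^{-k}\Gamma'$ and sum over $k$. ∎

## E Related work on solution paths and lower complexity bounds

**Solution paths.** The works [6, 14, 15] bound the number of pieces in an approximate path. Dong, Grigas and Gupta [5] avoid a grid by fitting basis functions with stochastic gradients, and their gains come from extra differentiability of the path. Our bounds need only Lipschitz gradients. We know of no earlier matching communication bounds for a path of problem (2).

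**Ingredients of the method.** Sampling less on finer parameter grids is the idea of multilevel Monte Carlo for parametric integration [11]. Recursive and nested gradient estimates appear in [16, 21]. Step (a) is accelerated stochastic approximation [12], with the noise absorbed by minibatching in the spirit of [19]. Unbiased rounding with variable-length codes is standard [18]. What is new is passing gradient estimates between different optimization problems along the tree, together with the analysis showing that this is optimal.

**Ingredients of the lower bounds.** Splitting a chain between two parties follows [2, 8], and giving different groups separate chains follows [13]. The flat spectrum (11) is the classical property of wandering vectors of a shift [7]. The product structure of transcripts is standard in distributed estimation [3]. The new elements are the convex clock, which embeds many problems in one path, and the direct-sum argument of Lemmas B.2 and B.3, which limits how much one message can help all of them.
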